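# On Graph Reconstruction in Polynomial Time: Latent Dimension, Learning Rates and Their Limits under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph reconstruction, one learns to predict from the features of two nodes whether they are linked. On a training graph with $n$ nodes, empirical risk minimization over a VC class containing a Bayes rule has excess risk $O(\log n/n)$, whatever the edge noise. We study how much of this guarantee survives in polynomial time. Suppose that noiseless data can be fitted efficiently, and that the neighborhoods of the Bayes rule have covering numbers $O(t^{-r})$, as those of a rank-$r$ metric do. For $r\ge4$ and any $\kappa>0$, we obtain excess risk $O(n^{-1/r+\kappa})$ in polynomial time, with no noise condition, from only $O(n^{1+4/r})$ pairs of nodes. Under the Learning with Errors (LWE) assumption, the exponent $1/r$ is optimal over linear rules on general pair features. For these rules, sampling nodes and sampling pairs uniformly both need $n^{2-o(1)}$ pairs to attain it. Under a subexponential form of LWE, Mahalanobis rules of unrestricted rank admit no polynomial rate in polynomial time, even when the whole graph is observed.

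## 1 Introduction

Biau and Bleakley (2006) cast the prediction of edges from node features as a statistical learning problem. Papa et al. (2016) discovered that empirical risk minimization (ERM) then enjoys the rate $O(\log n/n)$ without any margin condition. They also proposed to lower its cost by sampling pairs of nodes, and argued that this is preferable to sampling nodes.

These guarantees concern exact minimizers of the 0-1 risk, which are NP-hard to find even for linear rules. The experiments of Papa et al. (2016) fit a Mahalanobis rule with a convex surrogate instead, and under general noise this need not approach the Bayes risk. It is therefore natural to ask which rates an efficient algorithm can guarantee, and which pairs it should inspect.

We show that the answer involves a quantity absent from the statistical theory: the *latent dimension* $r$ of the target rule, that is, the covering exponent of its neighborhoods.

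- **An algorithm (Theorem 1).** For any VC class, an efficient routine that fits noiseless data yields an efficient learner under arbitrary edge noise. Using only the pairs between the nodes and $m$ "landmarks", it competes with rules of latent dimension $r$ at a rate of nearly $n^{-1/r}+m^{-1/4}$.
- **A matching lower bound (Theorem 2).** Under LWE, the best polynomial-time exponent for linear rules on general pair features is exactly $1/r$ when $r\ge4$. For $r>4$, landmarks outperform both sampling schemes of Papa et al. (2016) on this family.
- **Hardness of metric learning (Theorem 3).** Under subexponential LWE, no efficient learner achieves a rate $\mathrm{poly}(q)\,n^{-\alpha}$ for all Mahalanobis rules in dimension $q$, however small $\alpha>0$ is. ERM achieves $O(q^2\log n/n)$.

Section 2 sets up the problem and reviews earlier work. Sections 3 and 4 state the upper and lower bounds. Section 5 compares sampling schemes and lists what remains open. The proofs are gathered in Section 6.

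## 2 Background and Preliminaries

### 2.1 Probabilistic Setup

The node features $X_1,\dots,X_n$ are i.i.d. with law $\mu$. Given the features, the labels $y_{ij}\in\{-1,1\}$, $i<j$, are independent with means $a(X_i,X_j)$, where $+1$ denotes an edge. The symmetric function $a$ is unknown and arbitrary. A rule $g$ takes values in $\{-1,1\}$ and has risk $\mathcal R(g)=\mathbb P\{g(X_1,X_2)\ne y_{12}\}$. Its excess over the Bayes risk is

$$\Lambda(g)=\mathcal R(g)-\mathcal R^*=\mathbb E\big(-a(X_1,X_2)\,g(X_1,X_2)\big)_+ .$$

Any $g$ with $\Lambda(g)=0$ is called a Bayes rule. A *sampling plan* is a set of pairs, possibly random, chosen independently of the data. The learner sees all features and the labels of these pairs. We set $\mathrm{sign}(0)=1$ and make the usual measurability assumptions.

### 2.2 Computational Model and Latent Dimension

**Assumption 1.** *The class $\mathcal G$ has VC-dimension at most $V$, with $V\ge1$, and its rules can be evaluated in polynomial time. A polynomial-time routine, given labeled pairs, returns a rule of $\mathcal G$, which fits all the labels whenever some rule of $\mathcal G$ does.*

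The main example is a *linear instance of size $q$*. The learner can evaluate a map $\Phi(x,x')$ with at most $q$ coordinates of at most $q$ bits each, and $\mathcal G$ consists of the rules $\mathrm{sign}\langle\theta,\Phi\rangle$. Assumption 1 then holds with $V=q$, by linear programming. A *polynomial-time learner* runs in time $\mathrm{poly}(n,q)$ and may output any rule that can be evaluated in such time.

**Definition 1.** *A rule $g$ has latent dimension $r$, with constant $D\ge1$, if the following holds for every $t\in(0,1]$. There are at most $Dt^{-r}$ functions with values in $\{-1,1\}$ such that each section $g(x,\cdot)$ differs from one of them on a set of $\mu$-measure at most $t$.*

This condition restricts neither the magnitude nor the regularity of $a$.

**Example (metric rules).** A Mahalanobis rule is $\mathrm{sign}(1-(x-x')^\top\Sigma(x-x'))$ with $\Sigma\succeq0$. It is linear in $\Phi=(1,(x-x')(x-x')^\top)$. If $\Sigma$ has rank at most $r$, where $r\ge2$, the sections are preimages of unit balls of $\mathbb R^r$. They therefore have $O_r(j^r)$ traces on any $j$ points.

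By the packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14), a family with this trace bound has $O_r(t^{-r})$ members that are pairwise $t$-separated under an empirical measure. The law of large numbers extends this to any $\mu$. Hence the rule has latent dimension $r$, with $D$ depending only on $r$.

### 2.3 Related Results

Building on Clémençon et al. (2008), Papa et al. (2016) prove that ERM satisfies $\Lambda(\hat g)\le2\inf_{\mathcal G}\Lambda+CV\log(n/\delta)/n$ with probability $1-\delta$. Sampling $B$ pairs adds a term of order $\sqrt{\log(n/\delta)/B}$.

Published efficient methods rely on more structure. Baldin and Berthet (2018) treat a logistic model, for which they also prove a computational lower bound. Huang et al. (2026) recover latent distances when the observations are governed by a link function of the distance. Ge et al. (2024) learn from independent comparisons under conditions on both the noise and the features. Hazan et al. (2012) allow arbitrary labels, but predict on a fixed set of nodes without features.

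With independent examples, halfspaces under Massart noise can be learned efficiently up to the noise bound (Diakonikolas et al., 2019). Reaching the Bayes risk is hard under subexponential LWE (Diakonikolas et al., 2022; see also Tiegel, 2023). These lower bounds do not apply to graphs, where each node takes part in many labels.

## 3 Efficient Reconstruction under Arbitrary Noise

Take $2\le m\le n/2$ and put $n'=n-m$. The last $m$ nodes serve as landmarks. We observe the $B=n'm$ pairs that join a landmark to one of the other nodes.

**Theorem 1.** *Suppose that Assumption 1 holds, and fix an even integer $P\ge2$. The algorithm below runs in time $n^{O(P)}$, apart from polynomially many evaluations of rules and calls to the fitting routine. For every $g\in\mathcal G$ of latent dimension $r$ with constant $D$, its output satisfies*

$$\mathbb E\Lambda(\hat g)\le C_PV\log n\,\Big\{\Lambda(g)+\sqrt D\,(\log n)^{3/2}\big(n^{-1/r}+m^{-1/4}\big)^{1-1/P}\Big\},$$

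*where $C_P$ depends only on $P$. The algorithm does not need to know $r$ or $D$.*

We identify $y$, $a$ and every rule with their $n'\times m$ matrices of values, and write $\xi=y-a$. The inner product $\langle u,v\rangle=B^{-1}\sum u_{ij}v_{ij}$ and the norms $|\cdot|_1$, $|\cdot|_2$ are normalized. The weight of the entries of $u$ whose sign contradicts a rule $f$ is

$$\mathcal L(u,f)=\frac1B\sum_{i,j}(-u_{ij}f_{ij})_+=\tfrac12\big(|u|_1-\langle u,f\rangle\big).$$

The entries of $a$ cannot be estimated, since each is observed once and they are unrelated. The idea is to subtract from $y$ a matrix that could plausibly be noise, so as to make the $\ell_1$ norm as small as possible. What remains has nearly correct signs.

**Plausible noise.** Let $\tau=3^P\sqrt{2(P+2)\log n/m}$. Define $\mathcal Z$ as the set of $z\in[-2,2]^{n'\times m}$ for which there are linear functionals $\tilde E_1,\dots,\tilde E_m$, on the polynomials of degree at most $P$ in $\zeta_1,\dots,\zeta_{n'}$, such that:

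- (a) $\tilde E_j1=1$, $\tilde E_j\zeta_i=z_{ij}$, and $\tilde E_jQ^2\ge0$ whenever $\deg Q\le P/2$;
- (b) $|\tilde E_jQ|\le3^P$ for every monomial $Q$;
- (c) $|m^{-1}\sum_j\tilde E_jQ|\le\tau$ for every monomial $Q$ in which some variable has exponent exactly one.

This is a semidefinite relaxation, in the spirit of the moment certificates of Hopkins and Li (2018) and Kothari et al. (2018). Put $\mathcal W(g)=\sup_{z\in\mathcal Z}|\langle z,g\rangle|$.

**Lemma 1.** *We have $\mathbb P\{\xi\notin\mathcal Z\}\le1/n$. If $g$ has latent dimension $r$ with constant $D$, then*

$$\mathbb E\,\mathcal W(g)\le C_P\sqrt D\,(\log n)^{3/2}\big(n^{-1/r}+m^{-1/4}\big)^{1-1/P}.$$

This is the key estimate. Its proof is a chaining argument in which the order of the moment changes with the scale.

**The subroutine $\mathrm{Fit}(u,\varepsilon)$.** Select each pair independently with probability $1-\exp(-|u_{ij}|/(3\varepsilon B))$, label it $\mathrm{sign}(u_{ij})$, and call the fitting routine. Repeat this $\lceil12\log n\rceil$ times and keep the rule with the smallest $\mathcal L(u,\cdot)$. Subsampling to avoid rare errors goes back to Kearns and Li (1993).

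**Lemma 2.** *If $\mathcal L(u,g)\le3\varepsilon$ for some $g\in\mathcal G$, then $f=\mathrm{Fit}(u,\varepsilon)$ satisfies $\mathcal L(u,f)\le3\varepsilon\log(10n^{2V})$ with probability at least $1-n^{-3}$.*

The fitted rule need not have small latent dimension, so it may agree with $u$ and not with $a$. We correct this by projected gradient steps (Zinkevich, 2003).

**Algorithm.**

1. Let $\mathcal K=\{u\in[-1,1]^{n'\times m}:y-u\in\mathcal Z\}$ and compute $\lambda=\min_{\mathcal K}|u|_1$. If $\mathcal K$ is empty, output any rule of $\mathcal G$.
2. For each power of two $\varepsilon\in[1/n,1]$, let $\mathcal K_\varepsilon=\{u\in\mathcal K:|u|_1\le\lambda+3\varepsilon\}$ and pick $u_1\in\mathcal K_\varepsilon$. For $t=1,\dots,\varepsilon^{-2}$, set $f_t=\mathrm{Fit}(u_t,\varepsilon)$, and let $u_{t+1}$ be the Euclidean projection of $u_t-\varepsilon f_t$ onto $\mathcal K_\varepsilon$.
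3. Among all the rules obtained, output one with the smallest empirical risk on the observed pairs.

A last lemma passes from the observed pairs to new nodes.

**Lemma 3.** $\ \mathbb E\sup_{f\in\mathcal G}\{\Lambda(f)-3\mathcal L(a,f)\}\le2V\log(2m+1)/m$.

## 4 Computational Lower Bounds

We use LWE (Regev, 2009) on the torus. A secret $s$ is drawn uniformly from $\{-1,1\}^d$. A sample is a pair $(v,b)$ with $v$ uniform on $[0,1)^d$. In the *planted* case, $b=\langle s,v\rangle+e \bmod 1$ with $e\sim\mathcal N(0,\sigma^2)$. In the *null* case, $b$ is uniform and independent of $v$. The problem is *$T$-hard* if, for all large $d$, no circuit of size $T(d)$ reading independent samples distinguishes the two cases with advantage above $1/T(d)$.

**Assumption 2.** *LWE with $\sigma=1/10$ is $T$-hard for every polynomial $T$.*

**Assumption 3.** *For some $\delta\in(0,1/2)$, LWE with $\sigma=2^{-d^\delta}$ is $2^{d^{1/2+\delta}}$-hard.*

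Diakonikolas et al. (2022) also work on the torus. Hardness of this version follows from that of the usual problem modulo $Q$, at the cost of a factor $O(\log Q)$ in the dimension and a polynomial factor in the noise (Micciancio, 2018; Gupte et al., 2022). Assumption 3 is the stronger one, in both running time and noise level.

**Theorem 2.** *Suppose that Assumption 2 holds. Fix $r\ge2$, constants $\kappa,c_0>0$ and a polynomial-time learner. Consider a sequence of sampling plans, indexed by integers $N\to\infty$, on $n\le N^{O(1)}$ nodes. Suppose that, with probability tending to one, the plan has at most $N^2$ pairs in total and at most $N$ pairs at any node.*

*Then for all large $N$ there is a linear instance, of some size $q\ge2$, on which*

$$\mathbb E\Lambda(\hat g)>q^{c_0}N^{-1/r-\kappa}.$$

*The instance has a linear Bayes rule of latent dimension $r$, with $D=3$.*

The complete graph corresponds to $N=n$. Taking $P$ large in Theorem 1 gives the following.

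**Corollary 1.** *Suppose that Assumption 2 holds, and fix $r\ge4$ and $D\ge3$. Consider the linear instances with a linear Bayes rule of latent dimension $r$ and constant $D$. The supremum of the exponents $\alpha$ for which a polynomial-time learner guarantees $\mathbb E\Lambda(\hat g)\le\mathrm{poly}(q)\,n^{-\alpha}$ on these instances is $1/r$.*

The map $\Phi$ in Theorem 2 is a table of polynomial size, with independent entries for different pairs. For metric rules no such freedom is available, since a short vector per node determines all the pair features.

**Theorem 3.** *Suppose that Assumption 3 holds. Fix $\alpha,c_0>0$ and a polynomial-time learner that sees the whole graph. For arbitrarily large $n$, there is an instance with features in $\{-1,0,1\}^q$, $q\le(\log n)^{O(1)}$, and a Mahalanobis Bayes rule, on which $\mathbb E\Lambda(\hat g)>q^{c_0}n^{-\alpha}$.*

Both reductions turn LWE samples into oscillating labels by rejection sampling, as in Bruna et al. (2021). Both mix several periods to obtain a simple Bayes rule, an idea used by Diakonikolas et al. (2022).

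Write $\chi(t)=\exp(2\pi\mathrm it)$, and let $\nu_S$ be the uniform law on the centered cube of side $1/S$. For $c\in\mathbb Z^d$ and $\rho\ge0$, a *$(c,\rho)$-source* produces independent pairs $(v,Z)$, with $v$ uniform on the torus, $|Z|\le1$ and $\mathbb E[Z\mid v]=\rho\chi(\langle c,v\rangle)$. Taking $Z=\chi(b)$ turns LWE into an $(s,\rho)$-source, with $\rho=e^{-2\pi^2\sigma^2}$ in the planted case and $\rho=0$ in the null case.

**Lemma 4.** *Let $l$ be an integer with $|l|\ge dS$. From a constant expected number of draws of a $(c,\rho)$-source, and without knowing $c$ or $\rho$, one can produce $(x,Z)$ with $x\sim\nu_S$, $|Z|\le1$ and $\mathbb E[Z\mid x]=\rho\chi(l\langle c,x\rangle)$.*

**Lemma 5.** *For integers $J,L\ge1$, put $L'=(J+1)L+1$, $\beta=((J+2)L')^{-2}$, $\gamma=\beta^{3/2}/(7L')$ and*

$$\phi(t)=\beta-1+\tfrac12\cos(2\pi Lt)+\tfrac12\cos(2\pi L't).$$

1. *The set $\{t\in[-\frac12,\frac12]:\phi(t)\ge0\}$ is an interval $[-t_0,t_0]$.*
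2. *If $x\sim\nu_S$ and $|\langle\theta,x\rangle|\le\frac12$ almost surely, then $\mathbb E\phi(\langle\theta,x\rangle)_+\ge\gamma$.*
3. *Every nonzero element of $\mathcal F=\{|iL+i'L'|:i,i'\in\mathbb Z,\ |i|+|i'|\le J\}$ is at least $L$.*

For Theorem 3, the reduction computes for each node a list of candidates for its latent position, and generates each edge from a random candidate. The next lemma will show that the wrong candidates look like noise. As $k\to\infty$, call a quantity *moderate* if it is $k^{O(k)}$, and *negligible* if it is $k^{-\omega(k)}$. Let $M=k^{2k}$ and $\mathcal C=\{-M,\dots,M\}^k$.

**Lemma 6.** *Suppose that Assumption 3 holds. Fix $|\beta_0|\le\frac12$ and a moderate number of pairs $(\psi_i,l_i)\in\mathbb R^k\times\mathbb Z$, of moderate magnitude, with $|l_i|\ge kS$. Let $\mathbb P_c$ be the law of independent pairs $(x_i,y_i)$ with $x_i\sim\nu_S$, $y_i\in\{-1,1\}$ and*

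$$\mathbb E[y_i\mid x_i]=\beta_0+\tfrac1{16}\cos\big(2\pi\langle\psi_i+l_ic,x_i\rangle\big).$$

*Let $\mathbb P_\varnothing$ be the same law without the cosine. If $c$ is uniform on $\mathcal C$, then $\mathbb E_c|\mathbb P_c\{\mathsf D=1\}-\mathbb P_\varnothing\{\mathsf D=1\}|$ is negligible for every randomized circuit $\mathsf D$ of moderate size. This holds uniformly once the moderate bounds are fixed.*

## 5 Additional Remarks

### 5.1 Sampling Nodes, Sampling Pairs or Choosing Landmarks

Consider the instances of Corollary 1, under Assumption 2, with a budget of $B$ pairs and $n\le B^{O(1)}$. A subgraph on about $\sqrt{2B}$ nodes satisfies the hypothesis of Theorem 2 with $N=\lceil4\sqrt B\rceil$. So does a uniform sample of $B$ pairs, by Chernoff's bound, because its expected degrees are at most $2B/n\le2\sqrt B$. Every plan satisfies it with $N=B$.

On the other hand, Theorem 1 applies with about $B^{r/(r+4)}$ nodes and $B^{4/(r+4)}$ landmarks, when that many nodes are available. The exponents $\alpha$ of the polynomial-time rates $B^{-\alpha}$ therefore compare as follows.

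| Sampling plan | Exponent |
|---|---|
| Sampling nodes | exactly $1/(2r)$ |
| Sampling pairs uniformly | at most $1/(2r)$ |
| Landmarks | at least $1/(r+4)$ |
| Any plan independent of the data | at most $1/r$ |

In particular, $O(n^{1+4/r})$ landmark pairs preserve the optimal exponent of the whole graph, whereas the first two plans need $n^{2-o(1)}$ pairs.

### 5.2 Scope of the Results

The optimal exponent is established here only for $r\ge4$, and for linear rules as a family. Metric rules of a fixed rank might admit a better exponent than Theorem 1 provides. For such targets our algorithm returns a quadratic rule, whose matrix need not be positive semidefinite or of low rank. Finally, landmarks reduce the number of labels read, but the running time remains a large polynomial.

## 6 Technical Proofs

### 6.1 Proof of Lemma 1

Condition on the features, and let $\tilde E_j$ be evaluation at column $j$ of $\xi$. Conditions (a) and (b) hold. A monomial as in (c) gives $m$ independent centered variables bounded by $2^P$. There are at most $n^P$ monomials. By Hoeffding's inequality, (c) holds, even with $(2/3)^P\tau$ in place of $\tau$, except with probability $2n^{-2}\le1/n$.

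**Averages of rows.** Let $z\in\mathcal Z$, let $I$ be a nonempty set of rows, and let $p\le P$ be even. Put $\bar z_j=|I|^{-1}\sum_{i\in I}z_{ij}$ and $\bar\zeta=|I|^{-1}\sum_{i\in I}\zeta_i$. The univariate polynomial $x^p-\bar z_j^p-p\bar z_j^{p-1}(x-\bar z_j)$ is nonnegative, hence a sum of squares. By (a), $\bar z_j^p\le\tilde E_j\bar\zeta^p$.

Expand $\bar\zeta^p$ over $p$-tuples of $I$ and average over $j$. By (c), the tuples in which some index occurs exactly once contribute at most $\tau$. The others involve at most $p/2$ distinct indices, so there are at most $p^p|I|^{p/2}$ of them. Using (b), we get

$$\Big(\frac1m\sum_j\bar z_j^p\Big)^{1/p}\le C_P\big(|I|^{-1/2}+\tau^{1/p}\big).\tag{1}$$

**Chaining.** We may assume $r\ge4$, since a smaller latent dimension implies dimension 4, and $n^{-1/4}\le m^{-1/4}$. Put $\Delta=\max(n^{-1/r},m^{-1/4})$, and let $K$ be the largest integer with $2^{-K}\ge\Delta$.

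For $0\le k\le K$, take a cover $\mathcal N_k$ at scale $2^{-k}$, discarding the elements that are not within $2^{-k}$ of a section. For $k\ge1$, each element of $\mathcal N_k$ then has a parent in $\mathcal N_{k-1}$ within distance $3\cdot2^{-k}$. Let $g_K(x,\cdot)\in\mathcal N_K$ approximate $g(x,\cdot)$, let $g_{k-1}(x,\cdot)$ be the parent of $g_k(x,\cdot)$, and set $g_{-1}=0$. Since the entries of $z$ are bounded by 2,

$$\mathbb E\sup_{z\in\mathcal Z}|\langle z,g-g_K\rangle|\le4\cdot2^{-K}\le8\Delta.$$

Fix $k$ and write $t=2^{-k}$. Group the rows according to $g_k(X_i,\cdot)$, which gives at most $Dt^{-r}$ groups. Within a group $I$, the rows of $g_k-g_{k-1}$ coincide, and their entries are bounded by 2. Let $\theta_I$ be the fraction of nonzero entries in this common row. The landmarks are independent of the other nodes, so $\mathbb E[\theta_I\mid X_1,\dots,X_{n'}]\le3t$. Hölder's inequality and (1) give

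$$\sup_{z\in\mathcal Z}|\langle z,g_k-g_{k-1}\rangle|\le C_P\sum_I\frac{|I|}{n'}\,\theta_I^{1-1/p}\big(|I|^{-1/2}+\tau^{1/p}\big).$$

By the Jensen and Cauchy–Schwarz inequalities, the expectation of the right side is at most

$$C_P\,t^{1-1/p}\Big(\sqrt{Dt^{-r}/n}+\tau^{1/p}\Big).\tag{2}$$

**Choice of the moment.** Write $t=\Delta^{1-v}$ with $v\in[0,1]$. Then $t^{-r}/n\le(\Delta/t)^r\le\Delta^{4v}$ and $\tau^{1/p}\le C_P\sqrt{\log n}\,\Delta^{2/p}$. Thus (2) is at most $C_P\sqrt{D\log n}\,\Delta^E$, where

$$E=(1-v)(1-1/p)+2\min(v,1/p)=1+v/p-|v-1/p|.$$

If $v\ge1/P$, choose an even $p\in[2,P]$ with $|p-1/v|\le1$. Then $|v-1/p|\le v/p$, so $E\ge1$. If $v<1/P$, the choice $p=P$ gives $E\ge1-1/P$. Summing over the $O(\log n)$ scales proves the lemma. ∎

### 6.2 Proof of Lemma 2

In one repetition, a fixed rule $f$ fits all the selected labels with probability exactly $\exp(-\mathcal L(u,f)/(3\varepsilon))$. Hence $g$ does so with probability at least $1/e$.

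By Sauer's lemma, $\mathcal G$ has at most $(B+1)^V\le n^{2V}$ traces on the observed pairs. The probability that some rule with $\mathcal L(u,f)>3\varepsilon\log(10n^{2V})$ fits the selected labels is therefore at most $1/10$. A repetition succeeds with probability at least $1/e-1/10>1/4$, and $(3/4)^{12\log n}\le n^{-3}$. ∎

### 6.3 Proof of Lemma 3

The observed pairs split into $n'$ matchings of size $m$. By convexity of the supremum, it suffices to treat one matching, whose pairs are i.i.d. We use offset symmetrization (Liang et al., 2015).

Let $F_i\in[0,1]$ be the value of $(-af)_+$ on the $i$-th pair, and $F_i'$ its value on an independent copy. With independent Rademacher signs $\sigma_i$, the quantity to bound is at most

$$\frac1m\mathbb E\sup_f\sum_i(F_i'-3F_i)=\frac1m\mathbb E\sup_f\sum_i\big\{2\sigma_i(F_i'-F_i)-(F_i'+F_i)\big\}.$$

Given the pairs, the last supremum is over at most $(2m+1)^V$ variables $Y$. Each satisfies $\mathbb E_\sigma e^{Y/2}\le1$, because $(F_i'-F_i)^2\le F_i'+F_i$. Their expected maximum is thus at most $2V\log(2m+1)$. ∎

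### 6.4 Proof of Theorem 1

Condition on data with $\xi\in\mathcal Z$, so that $a\in\mathcal K$. Put $\varepsilon_0=\mathcal L(a,g)+\mathcal W(g)$. For any matrix $u$ and rule $f$,

$$\mathcal L(u,f)-\mathcal L(a,f)=\tfrac12(|u|_1-|a|_1)-\tfrac12\langle u-a,f\rangle.\tag{3}$$

If $u\in\mathcal K$, then $u-a$ is a difference of two elements of $\mathcal Z$. Taking $f=g$ in (3) gives

$$0\le\mathcal L(u,g)\le\varepsilon_0+\tfrac12(|u|_1-|a|_1).\tag{4}$$

It follows that $\lambda\le|a|_1\le\lambda+2\varepsilon_0$.

Suppose that $\varepsilon_0\le1$, and consider a value used by the algorithm with $\varepsilon_0\le\varepsilon\le2\max(\varepsilon_0,1/n)$. Then $a\in\mathcal K_\varepsilon$, and (4) shows that $\mathcal L(u,g)\le3\varepsilon$ throughout $\mathcal K_\varepsilon$. By Lemma 2, with probability at least $1-1/n$, all the iterates satisfy $\mathcal L(u_t,f_t)\le3\varepsilon\log(10n^{2V})$.

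Projection onto $\mathcal K_\varepsilon$ does not increase the distance to $a$, so

$$|u_{t+1}-a|_2^2\le|u_t-a|_2^2-2\varepsilon\langle u_t-a,f_t\rangle+\varepsilon^2.$$

Summing over $t\le\varepsilon^{-2}$ and using $|u_1-a|_2^2\le4$, we find a $t$ with $\langle u_t-a,f_t\rangle\le5\varepsilon/2$. Since $|a|_1-|u_t|_1\le2\varepsilon$, identity (3) yields

$$\mathcal L(a,f_t)\le\mathcal L(u_t,f_t)+\tfrac94\varepsilon\le CV\log n\,(\varepsilon_0+1/n).$$

If $\varepsilon_0>1$, the final bound holds for every rule.

Step 3 maximizes $\langle y,f\rangle$ over the candidates, so $\mathcal L(a,\hat g)\le\mathcal L(a,f_t)+\sup_{\mathcal G}|\langle\xi,f\rangle|$. By Hoeffding's lemma and Sauer's lemma, this supremum has expectation at most $\sqrt{2\log(2n^{2V})/B}$. The two failure events contribute at most $2/n$, and $\mathbb E\mathcal L(a,g)=\Lambda(g)$. Together with Lemma 3, this gives

$$\mathbb E\Lambda(\hat g)\le CV\log n\,\big\{\Lambda(g)+\mathbb E\mathcal W(g)+m^{-1/2}\big\}.$$

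Lemma 1 now gives the stated bound.

**Running time.** The minimization and the projections are bounded semidefinite programs of size $n^{O(P)}$. On the event used in Section 6.1, mix the point mass at column $j$ of $\xi$ with a small multiple of the uniform law on $y_{\cdot j}+[-1,1]^{n'}$. This gives a point satisfying all the inequalities defining $\mathcal K$ and the relevant $\mathcal K_\varepsilon$ with slack $n^{-O(P)}$.

The ellipsoid method therefore finds feasible solutions of accuracy $n^{-10}$ in time $n^{O(P)}$ (Grötschel et al., 1988). Errors of this size affect only the constants above. Runs that exceed this time are stopped. ∎

### 6.5 Proof of Lemma 4

Conjugating $Z$ reduces the claim to $l>0$. Represent $v$ in $[-l/(2S),-l/(2S)+1)^d$, add an independent uniform element of $\{0,\dots,\lceil l/S\rceil-1\}^d$, and divide by $l$. The result $x$ is uniform on a cube of side at most $(1+1/d)/S$ that contains the target cube.

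Accept if $x$ lies in the target cube, which has probability at least $1/e$. Since $lx\equiv v\bmod1$ and $c$ is an integer vector, $\chi(\langle c,v\rangle)=\chi(l\langle c,x\rangle)$. ∎

### 6.6 Proof of Lemma 5

Write $\phi(t)=\beta-\sin^2(\pi Lt)-\sin^2(\pi L't)$. If $\phi(t)\ge0$, then $Lt$ and $L't$ are within $\sqrt\beta/2$ of integers. Hence $t=L't-(J+1)Lt$ is within $(J+2)\sqrt\beta/2=1/(2L')$ of an integer. On $|t|\le1/(2L')$, the function $\phi$ decreases with $|t|$. This proves the first claim.

For $|t|\le u=\sqrt\beta/(7L')$, we have $\phi(t)\ge\beta-2\pi^2L'^2t^2\ge\beta/2$. The law of $\langle\theta,x\rangle$ is symmetric and log-concave on $[-\frac12,\frac12]$, so it gives mass at least $2u$ to $[-u,u]$. This proves the second claim.

For the third, $i'\ne0$ implies $|iL+i'L'|\ge L'-JL>L$, while $i'=0$ gives a multiple of $L$. ∎

### 6.7 Proof of Theorem 2

We describe the reductions with real numbers. Features are rounded toward zero, to $d$ binary places here and to $k^2$ places in Section 6.9, and $a$ is defined from the rounded values. Rejection loops are capped. The densities and Lipschitz constants involved are such that the total errors are $2^{-\Omega(d)}$ here and negligible in Sections 6.8 and 6.9. We omit them.

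Suppose that, for infinitely many $N$, the learner achieves $\mathbb E\Lambda(\hat g)\le q^{c_0}N^{-1/r-\kappa}$ on all the instances in question. Put $J_0=\lceil4/\kappa\rceil+1$, $J=2J_0^2$ and $h=1/(8J(2J+1)^2)$. Let $d=\lfloor N^\vartheta\rfloor$ for a small constant $\vartheta>0$. Take $S=d$, and take $\phi$ from Lemma 5 with $L=d^2$. Then $\gamma=\Theta(d^{-8})$, and $|\langle s,x\rangle|\le\frac12$ on the support of $\nu_S$.

**The instance.** Let $\mu$ be uniform on $K=K_1K_2$ values, arranged in $K_1=\lceil N^{(1+\kappa)/r}\rceil$ groups of size $K_2=\lceil N^{1+\kappa}/K_1\rceil$. To each unordered pair of distinct values in the same group, attach an independent $x\sim\nu_S$, and set

$$\Phi=(1,xx^\top),\qquad a=h\,\phi(\langle s,x\rangle).$$

On all other pairs, set $\Phi=0$ and $a=0$. The size is $q=d^2+1$. By Lemma 5, the linear rule with weights $(t_0^2,-ss^\top)$ is a Bayes rule.

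Each section of this rule equals $+1$ outside one group. For $t\ge1/K_1$, a single function covers all the sections. For $t<1/K_1$, there are at most $K\le3N^{1+\kappa}\le3t^{-r}$ sections. So the rule has latent dimension $r$ with $D=3$.

**Fixing the nodes.** Consider a plan satisfying the two size bounds. The probability that some node has $J_0$ neighbors in the plan with the same value is at most $2N^2N^{J_0}K^{1-J_0}=o(1)$. The probability that $J_0$ disjoint pairs of the plan carry the same pair of values is at most $N^{2J_0}(2/K^2)^{J_0-1}=o(1)$. Outside these events, considering a maximal matching shows that each pair of values is labeled at most $J$ times.

There are at least $K^2/(4K_1)$ pairs of distinct values within groups, and on average at most $N^2/K_1$ of them are labeled. With probability $1-o(1)$, the set $\mathcal U$ of unlabeled ones thus has size at least $K^2/(8K_1)$.

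The plan and the node values are independent of $s$ and of the vectors $x$. Since $\Lambda\ge0$, we can fix a plan and node values with the above properties such that, on average over the remaining randomness,

$$\mathbb E\Lambda(\hat g)\le2q^{c_0}N^{-1/r-\kappa}.\tag{5}$$

**Simulating repeated labels.** Consider a pair of distinct values in one group that carries $j\le J$ labels. With respect to the product of $\nu_S$ and the uniform law on $\{-1,1\}^j$, its data $(x,y)$ have density

$$\prod_{i\le j}\big(1+hy_i\phi(\langle s,x\rangle)\big)=1+\sum_{l\in\mathcal F}c_l(y)\cos(2\pi l\langle s,x\rangle).$$

The coefficients do not depend on $s$. Those of $\phi$ have absolute sum at most 2, so $|c_l(y)|\le(1+2h)^J-1\le4hJ\le1/(2|\mathcal F|)$.

Let $\rho=e^{-2\pi^2/100}>\frac12$. Draw $y$ and $l\in\mathcal F$ uniformly. If $l\ne0$, obtain $(x,Z)$ from Lemma 4, which applies by the third claim of Lemma 5. If $l=0$, draw $x\sim\nu_S$ and put $Z=\rho$. Accept with probability

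$$\tfrac12\big(1+|\mathcal F|\,c_l(y)\,\mathrm{Re}\,Z/\rho\big).$$

In the planted case, the accepted $(x,y)$ has exactly the required law.

For each pair in $\mathcal U$, obtain $(x,Z)$ from Lemma 4 with $l=L$, and withhold $Z$. All remaining labels are fair coins. We have now built $\Phi$ and the training data in polynomial time.

**The test.** Run the learner and pick a uniform pair in $\mathcal U$, each pair being ordered in a fixed way. Let $f$ be the indicator that $\hat g=1$ on this pair, and write $\phi$ for $\phi(\langle s,x\rangle)$. The excess loss on the pair is $h(\phi_+-\phi f)$. By (5), and since $r\ge2$,

$$\mathbb E[\phi_+-\phi f]\le\frac{8K_1}h\,\mathbb E\Lambda(\hat g)\le\frac{32}h\,q^{c_0}N^{-\kappa/2}\le\frac\gamma2,$$

provided $\vartheta$ is small enough and $N$ is large. Hence $\mathbb E[\phi f]\ge\gamma/2$.

Now $\phi(t)\le\frac12\cos(2\pi Lt)$, so $\mathbb E[f\,\mathrm{Re}\,Z]\ge\rho\gamma$ in the planted case. In the null case, $Z$ has mean zero given everything the learner sees, and this expectation vanishes. Accepting with probability $(1+f\,\mathrm{Re}\,Z)/2$ gives a circuit of size $\mathrm{poly}(d)$ with advantage $\Omega(d^{-8})$. This contradicts Assumption 2. ∎

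### 6.8 Proof of Lemma 6

We use LWE in dimension $k^2$, against which moderate circuits have negligible advantage. The first step is a Fourier version of the trade-off between modulus and dimension of Brakerski et al. (2013).

Index the coordinates by $1\le i\le k$ and $0\le j<k$. Let $F(t)=\sum_{|l|<k^2}(1-|l|/k^2)\chi(lt)$ be the Fejér kernel, which is nonnegative. Given a sample $(v,b)$, draw $v_1',\dots,v_k'\in[0,1)$ independently, with respective densities

$$\prod_{j<k}F(k^{2j}v_i'-v_{ij}).$$

Each integrates to one, because $\sum_jl_jk^{2j}=0$ with $|l_j|<k^2$ forces every $l_j$ to vanish. Each is bounded by $M$, so it can be sampled in moderate time.

The joint density shows that $v'$ is uniform. It also shows that, given $v'$, the variables $k^{2j}v_i'-v_{ij}$ are independent with density $F$ modulo 1. In the planted case, $(v',\chi(b))$ is therefore a $(c^0,\rho)$-source, where

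$$c_i^0=\sum_js_{ij}k^{2j},\qquad\rho=e^{-2\pi^2\sigma^2}(1-k^{-2})^{k^2}.$$

Here $c^0\in\mathcal C$, and $\rho\ge1/5$ for large $k$.

Draw $c'$ uniformly from $\{-2M,\dots,2M\}^k$, once for all samples, and multiply each phase by $\chi(\langle c',v'\rangle)$. We get a $(c,\rho)$-source with $c=c^0+c'$. The law of $c$ dominates $2^{-k}$ times the uniform law on $\mathcal C$.

Apply Lemma 4 with $l=l_i$ to obtain $(x_i,Z_i)$, and draw $y_i$ with mean

$$\beta_0+\frac{\mathrm{Re}\{Z_i\chi(\langle\psi_i,x_i\rangle)\}}{16\rho}.$$

This produces $\mathbb P_c$ in the planted case and $\mathbb P_\varnothing$ in the null case.

We conclude with the double-run argument (see Dodis and Yu, 2013). Put $p_0=\mathbb P_\varnothing\{\mathsf D=1\}$. Run $\mathsf D$ on two fresh batches with the same $c$, obtaining $\mathsf D_1$ and $\mathsf D_2$. The statistic $(\mathsf D_1-p_0)(\mathsf D_2-p_0)$ has mean zero in the null case, and mean $\mathbb E(\mathbb P_c\{\mathsf D=1\}-p_0)^2$ in the planted case. The latter is thus negligible. Passing to uniform $c\in\mathcal C$ costs a factor $2^k$, and the Cauchy–Schwarz inequality finishes the proof. ∎

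### 6.9 Proof of Theorem 3

Let $k$ be large. We use LWE in dimension $d=k^{\lceil2/\delta\rceil}$, so that $\sigma\le2^{-k^2}$. Define

$$A=2d+3,\quad w=(1,A,\dots,A^{k-1}),\quad R=2kdM\|w\|_1,\quad S=2kdR.$$

Let $\mathcal I=\{-d-1,\dots,d+1\}^k$ and $h=1/(16|\mathcal I|)$. Take $\phi$ from Lemma 5 with $J=1$ and $L=kS$. The numbers $R$, $S$, $L'$, $1/h$ and $1/\gamma$ are all moderate.

**The instance.** A node is a *row* or a *column*, with equal probabilities. A column carries $x\sim\nu_S$ in $\mathbb R^k$. A row carries

$$U=TH,\qquad T=RI+cw^\top,$$

where $c$ is uniform on $\mathcal C$ and $H$ is independent and uniform on $[0,1)^{k\times d}$. Neither $c$ nor $H$ is revealed.

The entries of $U/R-H$ are at most $1/(2kd)$ in absolute value. Hence $U$ lies in the cube $\mathcal Q=R[-\frac1{2kd},1+\frac1{2kd}]^{k\times d}$, and $|\langle Us,x\rangle|\le\frac12$. Moreover, $\det(T/R)=1+\langle w,c\rangle/R\ge1-\frac1{2kd}$. Given $c$, the density of $U/R$ is thus at most 2, while $\mathcal Q/R$ has volume at most $e$. Consequently,

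$$\mathrm{law}(c,U)\le6\cdot\mathrm{Unif}(\mathcal C)\otimes\mathrm{Unif}(\mathcal Q).\tag{6}$$

Set $a=h\phi(\langle Us,x\rangle)$ between a row and a column, and $a=0$ otherwise. By Lemma 5, any rule equal to $\mathrm{sign}(t_0^2-\langle Us,x\rangle^2)$ on row–column pairs is a Bayes rule.

**A Mahalanobis representation.** Encode the bits of the rounded $U$ as signs, append a constant 1, and let $p$ be the tensor square of this vector. Define $p'$ from $x$ in the same way. Binary expansions are affine in these signs. So a positive multiple of $t_0^2-\langle Us,x\rangle^2$ equals $p^\top Wp'$, for a matrix $W$ that depends only on $s$ and has operator norm at most one.

Give rows the features $(p,0)$ and columns the features $(0,p')$. Their dimension $q$ is polynomial in $k$. The matrix

$$\Sigma=\frac1q\begin{pmatrix}I&W\\W^\top&I\end{pmatrix}$$

is positive semidefinite, and assigns to a row–column pair the squared distance $1-2p^\top Wp'/q$. Its Mahalanobis rule is therefore a Bayes rule.

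Put $n=\lceil(8q^{c_0}/(h\gamma))^{1/\alpha}\rceil$. This is moderate, and $q\le(\log n)^{O(1)}$. Suppose that the learner achieves $\mathbb E\Lambda(\hat g)\le q^{c_0}n^{-\alpha}\le h\gamma/8$ for every $s$.

Draw one extra row–column pair, with label $y$, and let $f$ be the indicator that $\hat g=1$ on it. Since $\mathbb E\Lambda(\hat g)\ge\frac h4\mathbb E[\phi_+-\phi f]$, Lemma 5 gives

$$\mathbb E[yf]=h\,\mathbb E[\phi f]\ge h\gamma/2.\tag{7}$$

We show that (7) breaks LWE.

**The simulation.** For each row, including the extra one, take $k$ fresh samples $(H,b)$, draw $c$, and form $U=TH$. Draw the columns directly. For each row–column pair, choose $j\in\mathcal I$ and $\omega\in\{L,L'\}$ uniformly and independently, and draw its label with mean

$$\tfrac1{16}\cos\big(2\pi\omega\langle T(b+j),x\rangle\big)-h(1-\beta).\tag{8}$$

The other labels are fair coins. Run the learner and accept with probability $(1+yf)/2$. This circuit has moderate size.

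**The planted case.** Except with negligible probability, each row has an index $j^*\in\mathcal I$ such that $b+j^*=Hs+e$. Then

$$T(b+j)=Us+R(j-j^*)+\langle w,j-j^*\rangle\,c+Te.\tag{9}$$

Since $\sigma\le2^{-k^2}$, deleting the term $Te$ changes the law of the simulation negligibly, and we delete it.

Call a row *ideal* if the cosine in (8) is replaced by zero whenever $j\ne j^*$. Averaging over $(j,\omega)$, the labels of an ideal row are conditionally independent with means $h\phi(\langle Us,x\rangle)$. When all rows are ideal, we thus recover the instance above, and (7) holds.

We make the rows ideal one at a time. At one step, fix $s$, the kinds of all nodes, the variables $(c,H,e)$ of the other rows, and the choices $(j,\omega)$ on the pairs of the current row. Suppose also that $U$ and $j^*$ are given for this row. By (9), a pair with $j\ne j^*$ has a label of the form in Lemma 6, with

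$$\psi=\omega\big(Us+R(j-j^*)\big),\qquad l=\omega\langle w,j-j^*\rangle,\qquad\beta_0=-h(1-\beta).$$

The coordinates of $j-j^*$ are smaller than $A$ in absolute value. Hence $\langle w,j-j^*\rangle$ is a nonzero integer, and $|l|\ge kS$.

A moderate circuit $\mathsf D_{U,j^*}$ can take these columns and labels as input, generate everything else, and finish the experiment. It does not need $c$. Let $\mathrm{adv}_{U,j^*}(c)$ be its absolute advantage between $\mathbb P_c$ and $\mathbb P_\varnothing$. Although $U$ and $j^*$ depend on $c$, inequality (6) bounds the effect of this step by

$$\mathbb E\,\mathrm{adv}_{U,j^*}(c)\le\sum_{j_0\in\mathcal I}\mathbb E\,\mathrm{adv}_{U,j_0}(c)\le6|\mathcal I|\sup_{U\in\mathcal Q,\ j_0\in\mathcal I}\ \mathbb E_{c\sim\mathrm{Unif}(\mathcal C)}\,\mathrm{adv}_{U,j_0}(c).$$

By Lemma 6 this is negligible, and it remains so when summed over at most $n+1$ rows. In the planted case, the simulation therefore accepts with probability at least $\frac12+\frac{h\gamma}4$, up to a negligible error.

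**The null case.** For the extra pair, $b+j$ is uniform on a cube of side $A$, independently of $(T,x,\omega,f)$. Put $\zeta=\omega T^\top x$. The conditional mean of the cosine in (8) is at most

$$\prod_{i\le k}\min(1,|\zeta_i|^{-1})\le\prod_{i\le k}|\zeta_i|^{-1/2}$$

in absolute value. Let $\Omega=\omega R/S$, so that $\Omega\ge M$. Given $T$ and $\omega$, the vector $\zeta$ lies in $[-\Omega,\Omega]^k$ and has density at most $2\Omega^{-k}$. The last product thus has expectation at most $2(16/M)^{k/2}$, which is negligible.

The remaining term of (8) is negative, and $f\ge0$. So the simulation accepts with probability at most $\frac12$, up to a negligible error.

The advantage is at least $h\gamma/8$ for large $k$. This is the inverse of a moderate quantity, which contradicts Assumption 3. ∎
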